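# Automatic Learning from Bounded Negative Counterexamples: When Can the Largest Datum Be Forgotten?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher whose negative counterexamples are bounded by the largest positive datum has to keep track of that datum. We ask for which automatic families the learner can leave this task to the teacher. We characterise the families that automatic learners can learn iteratively, and those that they can learn with hypothesis-size memory. The first condition is decidable, and it is necessary even for non-computable iterative learners. The second is undecidable, and undecidability appears as soon as the learner may keep one bit besides its hypothesis. When the second condition fails, every automatic learner needs memory as long as the largest datum, up to an additive constant. We also show that every automatic family of infinite languages has a class preserving automatic iterative learner, contrary to a proposition of Jain, Kinber and Stephan.

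**Keywords:** Inductive Inference; Automatic Families; Bounded Negative Counterexamples; Iterative Learning; Decidability.

## 1 Introduction

In learning in the limit [Gol67], a learner reads the elements of a language and must eventually settle on a correct description of it. A learner with little memory loses data on the way. This paper studies how much of the lost information can be recovered from a teacher.

### 1.1 Automatic Learners and Memory Limitations

Jain, Luo and Stephan [JLS12] studied learners whose update function is recognised by a finite automaton. They distinguished three memory bounds. An *iterative* learner [Wie76] remembers only its hypothesis. A *hypothesis-size* learner has a memory about as long as its hypothesis, which it may go on rewriting forever. A *word-size* learner has a memory about as long as the largest datum. Memory limits for positive data alone have more recently been studied in [KS20, KMSV26].

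### 1.2 Bounded Negative Counterexamples

In a model of Jain and Kinber [JK08], a teacher reports a wrong element of each conjecture, provided that there is one below the largest datum seen so far. They observed that the silence of such a teacher can help an iterative learner [JK07]. They also studied iterative learners that are told the largest datum [JK09].

The closest work is that of Jain, Kinber and Stephan [JKS17], who characterised the automatic families that automatic learners can learn in this model. Their learner stores the largest datum. For the two smaller memory bounds, they showed that all automatic families of infinite languages are learnable, and they gave a word-size learnable family for which hypothesis-size memory fails. We know of no earlier characterisation for either bound.

The answers of the teacher depend on the very datum which their learner stores. So we ask: *for which families can the learner do without this record, and can one recognise these families from their automata?*

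### 1.3 Contributions of This Paper

The answer is given in terms of *twins*, two finite languages that differ by a final run of consecutive strings. No question to the teacher separates twins once their data have been presented. We show that the only further obstacle to learning with small memory comes from twins whose difference can pass unnoticed while the learner conjectures an infinite language.

Theorem 8 characterises hypothesis-size learnability. It also shows a gap: if hypothesis-size memory is insufficient, then word-size memory is necessary up to an additive constant. Theorem 12 gives a decidable characterisation of iterative learnability. Theorem 16 shows that one extra bit of memory destroys decidability, using a recent theorem on colourings of automatic graphs [Col26]. Thus an undecidable criterion lies between two decidable ones.

| Memory of the automatic learner | Condition on each infinite language | Decidable? |
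|---|---|---|
| Hypothesis only | It has a safe element (Theorem 12) | Yes |
| Hypothesis-size | It has a safe element relative to a finite colouring, uniformly automatic (Theorem 8) | Only for a unary alphabet |
| Word-size or unlimited | It has finitely many cut-offs [JKS17] | Yes |

Table 1. Learnability from bounded negative counterexamples.

Finally, Theorem 18 shows that for families of infinite languages an iterative learner never needs a conjecture outside the family. This strengthens Theorem 21 of [JKS17] and refutes its Proposition 22.

Several ingredients come from [JKS17]. These are the recovery of forgotten data by questions about single strings, tails and finite extensions (their Theorems 18 and 21), the example behind condition (A) below (their Theorem 24), and the exchange of the datum just before a counterexample (their argument for Proposition 22).

## 2 Preliminaries

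Each family comes with a finite ordered alphabet $\Sigma$, and all targets and conjectures are subsets of $\Sigma^*$. We write $<$ for the length-lexicographic order. The pause symbol $\#$ lies below all strings, and $\max\emptyset=\#$. We put $X{\restriction}k=\{x\in X:x\le k\}$, $(a,b]=\{x\in\Sigma^*:a<x\le b\}$ and $(a,\infty)=\{x\in\Sigma^*:a<x\}$.

A relation is *automatic* if a finite automaton recognises it when reading all arguments in parallel, that is, when reading their convolution. A function is automatic if its graph is. A family $\mathcal L=\{L_\alpha:\alpha\in I\}$ is automatic if $I$ is regular and the relation $x\in L_\alpha$ is automatic. We use the following facts throughout. Part (b) follows by pumping.

**Lemma 1** (see [KN95, BG00]).
*(a) Relations that are first-order definable from automatic relations are effectively automatic. In particular, first-order sentences about them are decidable.*
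*(b) The value of a partial automatic function is at most a constant longer than its longest argument.*

Finiteness of a definable set is first-order expressible using $<$. By keeping only least indices, we assume that target families are indexed one-one. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs.

**Definition 2** (Based on [JK08, JKS17]). A learner starts with an initial memory and hypothesis and works in rounds. Let $L$ be the target, $H$ the currently conjectured language, and $m$ the largest datum of the *earlier* rounds. The learner receives the next entry of a text for $L$, called the *datum*, together with an *answer*. The answer is an element of $(H-L){\restriction}m$ if there is one, and $\#$ otherwise. The memory, the datum and the answer determine the next memory and hypothesis.

The learner *learns* $\mathcal L$ if, for every $L\in\mathcal L$, every text for $L$ and every choice of answers, its hypotheses converge to an index for $L$.

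**Definition 3.** Memories and hypotheses are strings over finite alphabets.

(a) A learner is *automatic* if its update function and its hypothesis space are automatic. An *arbitrary* learner is subject to no computability requirement on either.

(b) A learner is *iterative* if its memory always equals its hypothesis. It has *hypothesis-size* or *word-size* memory if its memory is at most a constant longer than its hypothesis or the largest datum, respectively.

(c) A learner for $\mathcal L$ is *frugal* if, in every run on an infinite member of $\mathcal L$, the length of the largest datum minus the length of the memory tends to infinity.

(d) A learner is *class preserving* if its hypothesis space consists of exactly the languages of $\mathcal L$, possibly with repetitions. This is required only where stated.

The classes **AutoBNCIt**, **AutoHypBNCEx** and **AutoWordBNCEx** consist of the automatic families learnt by automatic learners with the three memory bounds in (b).

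An element $k\in L$ is a *cut-off* of $L$ if $L{\restriction}k\in\mathcal L$. The family is *cut-off sparse* if each member has finitely many cut-offs.

**Theorem 4** (Jain, Kinber and Stephan [JKS17]). *An automatic family is in* **AutoWordBNCEx** *iff it is cut-off sparse.*

## 3 Twins and Safe Elements

**Definition 5.** Non-empty finite languages $F\subset G$ in $\mathcal L$ are *twins* if $G-F=(\max F,\max G]$.

Let $L\in\mathcal L$ be infinite and let $\chi$ be a function on $L$, viewed as a colouring. The twins are *$\chi$-hidden in $L$* if $G-F\subseteq L$ and one of the following holds:

- **(A)** $L{\restriction}\max G\subseteq G$;
- **(B)** $G-F=\{z\}$, and there are $y\in L-F$ and $z'\in L\cap F$ with $y<z'$ and $\chi(z')=\chi(z)$.

An element $d\in L$ is *$\chi$-safe* if $L$ has no cut-off $\ge d$ and no twins $F\subset G$ with $F{\restriction}d=L{\restriction}d$ are $\chi$-hidden in $L$. It is *safe* if it is $\chi$-safe for constant $\chi$.

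Suppose that the learner has settled on $L$. Under (A), all of $G-F$ can be presented without causing a counterexample. Under (B), either $z$ or $z'$ causes a counterexample in the next round, and by then only its colour is remembered.

To make this precise, let the teacher always give the least permitted counterexample. A *locking sequence* for an infinite $L$ is a finite sequence $\sigma$ over $L\cup\{\#\}$, containing a string, such that the learner outputs the same index for $L$ after $\sigma$ and after all its extensions over $L\cup\{\#\}$.

Every learner for $L$ has a locking sequence. If the learner is frugal and $c$ is given, one can also require that the memory be at least $c$ symbols shorter than the largest datum after $\sigma$ and all these extensions. This is the argument of Blum and Blum [BB75]: otherwise, alternately appending a violating extension and the next element of $L$ gives a text on which convergence or frugality fails.

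Write $\delta(u,\rho)$ for the memory reached from memory $u$ by reading $\rho$ with all answers equal to $\#$.

**Proposition 6.** *Suppose that an arbitrary learner learns $\mathcal L$, and that $\sigma$ is a locking sequence for an infinite $L\in\mathcal L$. Let $d_0$ be the largest datum in $\sigma$, let $u$ be the memory after $\sigma$, and put $\chi(x)=\delta(u,x)$. Then $L$ has no cut-off $\ge d_0$. Moreover, for all twins $F\subset G$ with $F{\restriction}d_0=L{\restriction}d_0$ and $G-F\subseteq L$:*

*(a) if (A) holds, $\rho$ lists $G-F$, and $\rho'$ is a possibly empty sequence over $F\cap L$, then $\delta(u,\rho)\ne\delta(u,\rho')$;*

*(b) condition (B) fails for $\chi$.*

**Proof.** If $k\ge d_0$ were a cut-off, then on a text for $L{\restriction}k$ extending $\sigma$, the answers for $L{\restriction}k$ would be those for $L$. The learner would converge to $L$, which is wrong.

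Suppose that (a) or (b) is false. In case (b), put $\rho=z$ and $\rho'=z'$. In either case $\delta(u,\rho)=\delta(u,\rho')$. Let $T$ be a text for $F$ beginning with $\max F$. Compare the run on $\sigma\rho T$ with target $G$ to the run on $\sigma\rho'T$ with target $F$.

Both targets agree with $L$ up to $d_0$, so during $\sigma$ both runs follow the run for $L$. During $\rho$ and $\rho'$, the conjecture remains $L$ and all answers are $\#$. In case (a), this holds because $L{\restriction}\max G\subseteq G$ and hence $L{\restriction}\max F\subseteq F$. In case (b), there is just one round, and its bound is $d_0$.

Both runs therefore enter $T$ with the same memory and hypothesis. The next answer is $\#$ in both runs in case (a). In case (b), it is $\min(L-F)=\min(L-G)$ in both runs, since this string is below $z'<z$.

From then on, the bounds are $\max G$ and $\max F$. Since $F$ and $G$ are twins, $(\Sigma^*-G){\restriction}\max G=(\Sigma^*-F){\restriction}\max F$. All further answers and hypotheses coincide, so one of $F,G$ is not learnt. ∎

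## 4 Hypothesis-Size and Iterative Learning

We describe learners by programs with finitely many string registers and first-order definable tests and assignments. To *ask* a language is to conjecture it for one round. Only boundedly many other instructions are executed between two questions. The memory is the convolution of the registers and the program position. Unless stated otherwise, the same string is the hypothesis and denotes the language being asked. By Lemma 1, such a program gives an automatic iterative learner. If an instruction is undefined, which happens only on inputs outside the family, the learner keeps its state.

All programs have registers $w,\lambda,y$, initially $\#$. We put $L_\#=\emptyset$. After each round, $w$ becomes the maximum of $w$, the datum and the answer. The one exception occurs in the following instruction.

> **Sleep on $\alpha$.** Ask $L_\alpha$ repeatedly. A round of the sleep is *quiet* if its answer is $\#$ and its datum is in $L_\alpha\cup\{\#\}$. In a quiet round, set $\lambda:=\alpha$ and leave $w$ unchanged; the datum is then *skipped*. The first round that is not quiet ends the sleep. If the sleep had a quiet round, store the answer of its final round in $y$.

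An endless sleep changes no register after its first round. In the analysis, $m$ denotes the largest datum so far and $f$ the largest skipped datum so far. Neither is stored.

**Proposition 7.** *In every run of a program on a target $L$, the following hold.*

*(a) We have $w\le m$, and every datum above $w$ was skipped.*

*(b) In any period without sleep, only finitely many answers exceed the value that $w$ had when the question was asked.*

*(c) Suppose that $\lambda\neq\#$ and no sleep is in progress. Let $z$ be the datum of the latest quiet round. Every element of $L_\lambda-L$ exceeds all skipped data other than $z$, and also exceeds $z$ if $y=\#$. If $y\ne\#$, then $y\in L_\lambda-L$, $y\le w$ and $y<z$.*

**Proof.** Part (a) holds because answers are at most $m$. If an answer exceeds $w$, then $m>w$, so $m=f$. Such answers increase strictly and are at most $f$, which is constant during the period. This gives (b).

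For (c), the answer $\#$ to $L_\lambda$ means that every element of $L_\lambda-L$ exceeds all data of earlier rounds. Apply this to the latest quiet round and, if $y=\#$, to the round after it. If $y\ne\#$, only $z$ can have raised the bound far enough to permit $y$. As $z\in L$ and $y\notin L$, we get $y<z$. ∎

**Theorem 8.** *For an automatic family $\mathcal L$, the following are equivalent.*

*(a) $\mathcal L\in$* **AutoHypBNCEx**.

*(b) Some frugal automatic learner learns $\mathcal L$.*

*(c) There is an automatic function $g$ such that, for every infinite $L\in\mathcal L$, there is a string $u$ for which $g(u,\cdot)$ takes finitely many values on $L$ and $L$ has a $g(u,\cdot)$-safe element.*

**Proof.** (a)⇒(b). On an infinite target, the hypotheses converge, so the memory stays bounded while the largest datum grows.

(b)⇒(c). Put $g(u,x)=\delta(u,x)$ and fix an infinite $L\in\mathcal L$. Lemma 1(b), applied to least witnesses, gives constants $c_0,c_1$ with the following properties.

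- If some $x\in L$ satisfies $\delta(u_1,x)=u_2$, then some such $x$ has length at most $\max(|u_1|,|u_2|)+c_0$.
- Suppose that twins $F\subset G$ satisfy $G-F\subseteq L$ and (A), and that $F$ agrees with $L$ on all strings of length at most $\ell$. Then some such twins have $|\max G|\le\ell+c_1$.

Choose a locking sequence $\sigma$ from which on the memory is at least $c=c_0+c_1+1$ symbols shorter than the largest datum. Take $d_0,u,\chi$ as in Proposition 6 and put $\ell=|d_0|$. Note that $|u|\le\ell$.

Suppose that $\chi$ takes a value $u'$ on $L$ with $|u'|>\ell$. This value has a preimage $x\in L$ with $|x|\le|u'|+c_0$. After $\sigma x$, the memory $u'$ is then at most $c_0$ symbols shorter than the largest datum, a contradiction. So $\chi$ takes finitely many values on $L$.

Next suppose that twins as in the second property exist for this $\ell$. Choose them with $|\max G|\le\ell+c_1$, and let $\rho$ list $G-F$. The memory $u$ and all memories reached while reading $\rho$ have length at most $\ell+c_1-c\le\ell-c_0$. So each entry of $\rho$ can be replaced by an element of $L$ of length at most $\ell$ that causes the same memory transition. These elements belong to $F$, which contradicts Proposition 6(a).

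Together with the rest of Proposition 6, this shows that every $d\in L$ with $|d|>\ell$ is $\chi$-safe.

(c)⇒(a). For infinite $L_\alpha$, take the pair $(u_\alpha,d_\alpha)$ with least convolution such that $\chi_\alpha=g(u_\alpha,\cdot)$ takes finitely many values on $L_\alpha$ and $d_\alpha$ is $\chi_\alpha$-safe. Let $p_\alpha$ be the largest of these values, and put $p_\#=\epsilon$. All three are automatic functions of $\alpha$.

The learner has a register $s$, initially $\epsilon$. A quiet round of a sleep on $\alpha$ sets $s$ to the $\chi_\alpha$-colour of its datum, or to $\epsilon$ if the datum is $\#$. In the hypothesis, $s$ is replaced by $p_\lambda$. Thus the memory is never longer than the hypothesis, and the hypothesis still converges during an endless sleep. A further register $v$ is initially $\#$.

The subroutine *Compare*$(\gamma)$ sets $b:=w$ and asks $\{x\}$ for each string $x\le b$. It *succeeds* if the answer is $\#$ exactly for those $x$ in $L_\gamma$, and all data in these rounds lie in $L_\gamma\cup\{\#\}$. Let $L\in\mathcal L$ be the target. Since $b\le m$, success implies $L_\gamma{\restriction}b=L{\restriction}b$. If $L_\gamma=L$, the subroutine succeeds.

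A finite set $C$ with maximum $k$ is *plausible* if $k\ge w$, $(w,k]\subseteq C$, and one of the following holds:

- **(P1)** $y=\#$, and either $k=w$, or both $(w,k]\subseteq L_\lambda$ and $L_\lambda{\restriction}k\subseteq C$;
- **(P2)** $y\ne\#$, and some $z\in C\cap L_\lambda$ satisfies $z>y$, $\chi_\lambda(z)=s$ and $(w,k]\subseteq\{z\}$.

The register $\alpha$ starts at the least index of an infinite language. To *discard* $\alpha$ is to move to the next such index. If there is none, Step 3 is omitted. The register $\beta$ visits every index infinitely often, by running repeatedly through the indices below a growing bound.

**Algorithm of the learner.** Repeat the following steps forever.

1. Ask $\emptyset$ and advance $\beta$.
2. If $L_\beta$ is finite, run Compare$(\beta)$. If this succeeds, $w$ still equals $b$, and $L_\beta$ is plausible, then ask $L_\beta$ until $w$ changes.
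3. Run Compare$(\alpha)$. If it fails, discard $\alpha$. If it succeeds, test whether
$$d_\alpha\le b\quad\text{and}\quad\big[(v,\infty)\subseteq L_\alpha\ \text{ or }\ (v,b]\not\subseteq L_\alpha\big].$$
If this test holds, do the following.
   - 3.1. Sleep on $\alpha$, and discard $\alpha$ when the sleep ends.
   - 3.2. Repeat "$v:=w$; ask $(v,\infty)$" until the answer is $\#$.

**End Algorithm**

**Claim 9.** *Step 3.2 terminates. Outside Steps 3.1 and 3.2, we have $v\le w$ and $(v,f]\subseteq L$.*

Termination follows from Proposition 7(b). The final answer shows that $(v,m]\subseteq L$, and $f\le m$ does not change before the next sleep. Before the first sleep, $v=f=\#$.

**Claim 10.** *When a sleep on $\alpha$ begins, all strings received so far lie in $L_\alpha$, $d_\alpha\le w$, and $L{\restriction}d_\alpha=L_\alpha{\restriction}d_\alpha$. The sleep is endless iff $L=L_\alpha$. If $L$ is finite, no quiet round occurs after all of $L$ has been presented.*

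The assertions about $d_\alpha$ follow from $d_\alpha\le b$ and the success of Compare. That success also puts into $L_\alpha$ all data up to $b$ and all data received during Compare. Any other datum $x$ was skipped, so $v\le b<x\le f$. By Claim 9, $(v,b]\subseteq L{\restriction}b\subseteq L_\alpha$. The test in Step 3 then gives $(v,\infty)\subseteq L_\alpha$, so $x\in L_\alpha$.

If $L=L_\alpha$, all rounds of the sleep are quiet. If $L$ is infinite and the sleep is endless, the data give $L\subseteq L_\alpha$ and the answers give $L_\alpha\subseteq L$. If $L$ is finite, a quiet round after all of $L$ has appeared gives $L=L_\alpha{\restriction}\max L$. Since $d_\alpha\in L$, this is a cut-off $\ge d_\alpha$, contrary to safety. The claim follows.

**Claim 11.** *Suppose that, at some time in Step 2, every element of $L$ above $w$ has already been received. Then $L$ is the unique plausible $C\in\mathcal L$ with $C{\restriction}w=L{\restriction}w$.*

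Clearly $L$ is finite, and $k=\max L\ge m\ge w$. If $k>w$, then $k=f$, so Claim 9 gives $(w,k]\subseteq L$. All elements of this interval were skipped, so they lie in $L_\lambda$ by Claim 10 and the definition of quiet rounds. If $y=\#$, Proposition 7(c) now gives (P1). If $y\ne\#$, it gives (P2) with $z$ the datum of the latest quiet round, because all other skipped data are below $y\le w$. Thus $L$ is plausible.

Every plausible set agreeing with $L$ up to $w$ has the form $L{\restriction}w\cup(w,k]$, where $k$ is its maximum. Suppose that $\mathcal L$ contains two such sets $F\subset G$. Then $\max G>w$, so $\lambda\ne\#$. By Claim 10, $F{\restriction}d_\lambda=L_\lambda{\restriction}d_\lambda$. In particular $F\neq\emptyset$, and $F,G$ are twins.

If $y=\#$, then (P1) for $G$ gives $G-F\subseteq L_\lambda$ and (A). If $y\ne\#$, then (P2) for $G$ gives $G-F=\{z\}$ with $z\in L_\lambda$ and $\chi_\lambda(z)=s$. Also, (P2) for $F$ gives $z'\in F\cap L_\lambda$ with $z'>y$ and $\chi_\lambda(z')=s$. As $y\in L_\lambda-L$ and $y\le w$, we have $y\notin F$, so (B) holds. Both cases contradict the choice of $d_\lambda$, which proves the claim.

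It remains to show convergence. Suppose first that $L$ is infinite. The loop in Step 2 always ends, and the index of $L$ is never discarded. Assume that no sleep is endless. Every sleep is then followed by a discard. So eventually $\alpha$ and $v$ are constant, no more sleeps begin, and $b$ grows without bound. From then on Compare$(\alpha)$ always succeeds, so $L_\alpha=L$. But the test in Step 3 holds for all sufficiently large $b$, and another sleep begins, a contradiction. Hence there is an endless sleep, and it is correct by Claim 10.

Now suppose that $L$ is finite. Every sleep ends, and $w\le\max L$ is eventually constant. If the loop in Step 2 is endless for some $\beta$, no datum above $w$ arrives after its start. So Claim 11 applies at its start and gives $L_\beta=L$, and the hypothesis is constant during the loop. Such a loop must occur. Otherwise, $\beta$ would reach the index of $L$ after all data have appeared and $w$ has stabilised. By Claim 11, the learner would then enter the loop and never leave it. ∎

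Thus, for a family outside **AutoHypBNCEx**, every successful automatic learner has a run on an infinite language and a constant $c$ such that its memory has length at least $|m|-c$ infinitely often. For these families the memory bound of Theorem 4 is optimal.

**Theorem 12.** *For an automatic family $\mathcal L$, the following are equivalent, and they are decidable from automata for $\mathcal L$.*

*(a) $\mathcal L\in$* **AutoBNCIt**.

*(b) Some arbitrary iterative learner learns $\mathcal L$.*

*(c) Every infinite $L\in\mathcal L$ has a safe element.*

**Proof.** Clearly (a) implies (b). For an iterative learner, Proposition 6 applies with $\delta(u,\rho)=u$ for all sequences $\rho$ over $L$. So $\chi$ is constant, and part (a) of that proposition, with $\rho'$ empty, excludes (A). Hence $d_0$ is safe, which gives (c).

Given (c), use the algorithm of Theorem 8 with $g$ constantly $\epsilon$. Then $s=p_\lambda=\epsilon$ throughout, so memory and hypothesis coincide. Finally, (c) is a first-order sentence. ∎

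The next result shows that the need to store the largest datum can always be removed by a slight change of coding. Part (b) applies in particular to the family in Theorem 24 of [JKS17].

**Corollary 13.** *Let $\mathcal L$ be a cut-off sparse automatic family, and let $0$ be the least letter of $\Sigma$.*

*(a) If $|\Sigma|\ge2$, then $\{L\cdot0:L\in\mathcal L\}\in$* **AutoBNCIt**.

*(b) If $\Sigma=\{0\}$, then $\mathcal L$, regarded as a family over $\{0,1\}$, is in* **AutoBNCIt**.

**Proof.** Both changes preserve the order of strings, and hence cut-off sparseness. The larger of two twins contains two consecutive strings. So in (a) there are no twins, and in (b) the only possible twins are $\{\epsilon\}$ and $\{\epsilon,0\}$. All sufficiently large elements of each infinite language are therefore safe. ∎

**Example 14.** The two criteria differ, even over a unary alphabet. Identify $0^n$ with $n$. Let $\mathcal L$ consist of the set $L$ of even numbers and, for $i\ge0$, the sets
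$$F_i=\{0,2,\dots,4i\}\cup\{4i+4,4i+5\},\qquad G_i=F_i\cup\{4i+6\}.$$
The language $L$ has no cut-offs, and the twins are exactly the pairs $F_i\subset G_i$. Condition (A) fails because $4i+2\notin G_i$. The only choice in (B) is $y=4i+2$, $z'=4i+4$, $z=4i+6$. So no element of $L$ is safe, but all are $\chi$-safe for $\chi(n)=n\bmod4$. Hence $\mathcal L\in\mathbf{AutoHypBNCEx}-\mathbf{AutoBNCIt}$.

## 5 Deciding Hypothesis-Size Learnability

Avoiding (B) amounts to colouring a graph properly. A graph is *automatic* if its vertex set is regular and its edge relation is automatic. Barceló, Figueira and Morvan [BFM23] studied colourings of such graphs with regular colour classes. We use the following result, and only Theorem 16 depends on it.

**Theorem 15** ([Col26]). *No algorithm accepts all automatic graphs that have a proper colouring with two regular colour classes and rejects all automatic graphs of infinite chromatic number.*

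**Theorem 16.** *Let $|\Sigma|\ge2$. No algorithm separates the following two kinds of automatic families over $\Sigma$:*

*(i) those learnt by an automatic learner that remembers only its hypothesis and one further bit;*

*(ii) those learnt by no arbitrary learner with hypothesis-size memory.*

*In particular, membership in* **AutoHypBNCEx** *is undecidable. It is recursively enumerable.*

**Proof.** For each automaton, the statement that it defines a function $g$ satisfying Theorem 8(c) is decidable by Lemma 1. This gives enumerability.

Let $0,1$ be the two least letters, and let an automatic graph be given. If it has a loop, output a fixed family that is not cut-off sparse. Such a family is of kind (ii) by Proposition 6. Otherwise, code the letters by binary blocks of equal length, make the edges symmetric, and add isolated vertices so that the vertex set is $\{0,1\}^*$. This preserves both properties in Theorem 15.

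Let $\mathcal L$ consist of $L=\{0,1\}^*1$ and, for all binary strings $t<x'<x$ with $x'$ adjacent to $x$, the sets
$$F_{t,x',x}=\{r1:r\in\{0,1\}^*,\ r<t\}\cup\{x'1,x0\},\qquad G_{t,x',x}=F_{t,x',x}\cup\{x1\}.$$
Automata for $\mathcal L$ can be computed from the graph.

Each finite member has exactly one string ending in $0$, namely $x0$, and its maximum is $x0$ or $x1$. Hence $L$ has no cut-offs, and the twins are exactly the displayed pairs. Condition (A) fails because $t1$ is missing. In (B), we must have $z=x1$ and $z'=x'1$, and we can take $y=t1$.

Suppose that the graph has a regular proper colouring with the two colours $\epsilon$ and $0$. Let $g(u,x1)$ be the colour of $x$, and let $g$ be $\epsilon$ elsewhere. Every element of $L$ is then $g(u,\cdot)$-safe. In the learner of Theorem 8, the register $s$ holds one bit, so $\mathcal L$ is of kind (i).

Conversely, suppose that an arbitrary learner with hypothesis-size memory learns $\mathcal L$. Take $d_0$ and $\chi$ from Proposition 6. Since the hypothesis is locked, $\chi$ takes finitely many values on $L$. Fix $t$ with $t1>d_0$. For adjacent $x',x$ with $t<x'<x$, the set $F_{t,x',x}$ agrees with $L$ up to $d_0$. Proposition 6(b) gives $\chi(x'1)\ne\chi(x1)$. Giving fresh colours to the finitely many vertices up to $t$, we obtain a finite proper colouring.

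Graphs of infinite chromatic number therefore yield families of kind (ii), and Theorem 15 applies. ∎

**Proposition 17.** *Over a unary alphabet, membership in* **AutoHypBNCEx** *is decidable.*

**Proof.** Identify strings with numbers. Let $R(\alpha,d,z',z)$ say that there are twins $F\subset G$ with $F{\restriction}d=L_\alpha{\restriction}d$ and $G-F=\{z\}\subseteq L_\alpha$, such that $z'\in L_\alpha\cap F$ and some element of $L_\alpha-F$ is below $z'$. Compute a deterministic automaton for $R$, say with $q$ states. Put $P=q!$ and $\chi(n)=n\bmod P$.

We show that if Theorem 8(c) holds for some $g$, then every infinite $L_\alpha$ has a $\chi$-safe element. The latter condition is first-order and implies Theorem 8(c), so this suffices.

Take $u$ as in Theorem 8(c) for $L_\alpha$, and a $g(u,\cdot)$-safe element $d$. The colour classes of $g(u,\cdot)$ in $L_\alpha$ are finitely many regular sets. So there is $p\ge1$ such that sufficiently large elements of $L_\alpha$ have the same colour whenever they are congruent modulo $p$.

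Choose $d'\in L_\alpha$ with $d'\ge\max(|\alpha|,d)+q$. If $d'$ is not $\chi$-safe, this must be due to (B). Then $R(\alpha,d,z',z)$ holds for some $z>z'>d'$ with $P\mid z-z'$. The convolution of these arguments ends with two blocks, each consisting of at least $q$ copies of one letter. Pumping both blocks gives
$$R(\alpha,d,\,z'+iP,\,z+iP+jP)\qquad\text{for all }i,j\ge0.$$
Take $i$ large, and take $j$ with $p\mid z-z'+jP$. The last two arguments now have the same $g(u,\cdot)$-colour, which contradicts the choice of $d$. ∎

## 6 Class Preserving Learning

The learners of Section 4 ask about singletons and tails, which need not belong to the family. If all targets are infinite, members of the family can take their place.

**Theorem 18.** *Every automatic family of infinite languages is learnt by a class preserving automatic iterative learner.*

**Proof.** We give a program, in the sense of Section 4, that asks only members of $\mathcal L$. It keeps the index being asked in a register. Taking as hypotheses all states in which that register holds an element of $I$ gives a class preserving automatic hypothesis space.

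The learner runs a *trial* for each $\alpha\in I$ in increasing order. The trial is abandoned as soon as a datum outside $L_\alpha\cup\{\#\}$ arrives. To *wait for $k$* is to ask $L_\alpha$ until $w\ge k$.

**Trial of $\alpha$.**

1. Ask $L_\alpha$ once. If $L_\lambda\not\subseteq L_\alpha$, wait for $\min(L_\lambda-L_\alpha)$, ask $L_\lambda$, and abandon the trial if this answer is $\#$.
2. Set $b:=w$ and $e:=w$. Let $X$ be the set of all $\gamma$ such that $L_\alpha\subset L_\gamma$ and $L_\gamma-L_\alpha$ has at most one element above $b$. For $\gamma\in X$, put $\operatorname{top}(\gamma)=\max(L_\gamma-L_\alpha)$. Divide $X$ into finitely many classes according to $L_\gamma{\restriction}b$, and represent each class by its least member. For each class, ask $L_\alpha$ once and then run the following loop.
   - While the class has a member $\gamma$ with $\operatorname{top}(\gamma)>w$, take the least one, set $e:=\max(e,\operatorname{top}(\gamma))$, and ask $L_\gamma$. Leave the loop unless the answer is $\operatorname{top}(\gamma)$.
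3. Set $e:=\max(e,w)$ and wait for $e$. Ask $L_\gamma$ for each of the finitely many $\gamma\in X$ with $\operatorname{top}(\gamma)\le e$. Abandon the trial if one of these answers is $\#$.
4. Sleep on $\alpha$.

**End Trial**

Let $L\in\mathcal L$ be the target. Waiting ends because $L$ is infinite, and the loops in Step 2 end by Proposition 7(b). If $L_\alpha=L$, the languages tested in Steps 1 and 3 have wrong elements that are at most $w\le m$. So this trial is not abandoned, and its sleep is endless. Consequently the learner converges in an endless sleep on some index.

We show by induction that the following holds at the start of every trial:

$(*)$ All skipped data, with at most one exception, lie in $L_\lambda$ or are at most $w$.

This is true initially. Suppose that a trial of $\alpha$ reaches Step 2. Either $L_\lambda\subseteq L_\alpha$, or Step 1 produced an element of $L_\lambda-L$, which is now at most $w$. Using $(*)$ in the first case and Proposition 7(c) in the second, we obtain:

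$(**)$ All data so far, with at most one exception, lie in $L_\alpha$ or are at most $b$.

Statement $(**)$ persists until a datum outside $L_\alpha\cup\{\#\}$ arrives. Such a datum is not skipped and ends the trial. If the trial has a quiet round, it ends with $\lambda=\alpha$, so $(**)$ gives $(*)$ for the next trial. Any other trial changes neither $\lambda$ nor the skipped data. This completes the induction.

Now consider the trial whose sleep is endless. As $L$ is infinite and all answers in the sleep are $\#$, we have $L_\alpha\subseteq L$. Suppose that $L\ne L_\alpha$. By $(**)$, $L=L_\eta$ for some $\eta\in X$. Moreover, $\operatorname{top}(\eta)$ was received before the trial began.

We claim that $\operatorname{top}(\eta)\le e$ in Step 3. Consider the loop for the class of $\eta$. If it ended because no member had its top above $w$, the claim is clear. Otherwise, some $\gamma$ in the class with $\operatorname{top}(\gamma)>b$ received an answer other than $\operatorname{top}(\gamma)$. Since
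$$L_\gamma-\{\operatorname{top}(\gamma)\}=L_\alpha\cup L_\gamma{\restriction}b\subseteq L,$$
this answer was $\#$. If $\operatorname{top}(\gamma)\in L$, then $\operatorname{top}(\gamma)=\operatorname{top}(\eta)$, because $L-L_\alpha$ has only one element above $b$. If $\operatorname{top}(\gamma)\notin L$, the answer $\#$ shows that $\operatorname{top}(\gamma)>m\ge\operatorname{top}(\eta)$. In both cases $\operatorname{top}(\eta)\le\operatorname{top}(\gamma)\le e$.

Step 3 therefore asked $L_\eta=L$, received $\#$, and abandoned the trial. This contradiction shows that $L_\alpha=L$. ∎

**Remark 19.** Proposition 22 of [JKS17] asserts that Theorem 18 fails for the family consisting of $\{0,1\}^*$, the sets $K_i=\{x:x\le_{lex}1^i\}$, and the sets $K_i\cup\{1^i0^j\}$, for $i,j>0$. The argument replaces a forgotten datum in a text for $K_i$ by a string $1^i0^j$ and keeps the sequence of answers unchanged. However, the replacement can raise the teacher's bound. A conjecture $K_i\cup\{1^i0^{j'}\}$ with $j'<j$ may have received $\#$ in the original run, but it must receive a counterexample after the replacement. So the reused answers need not be admissible. Step 2 above exploits exactly this difference.

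## 7 Conclusions

A cut-off sparse automatic family can be learnt iteratively unless some infinite member hides twins that agree with it on arbitrarily long initial segments. Hypothesis-size memory adds exactly the ability to remember a finite colour of the latest datum. If that does not suffice, an automatic learner needs word-size memory. The use of the colour, and with it the undecidability, comes from the order of events in the model: the learner must decide what to keep of a datum before it sees the counterexample which that datum permits.

Theorem 18 settles class preserving iterative learning for families of infinite languages. For families with both finite and infinite members, we do not know a characterisation of this criterion, or whether it is decidable.
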